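\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[top=2.6cm,bottom=2.6cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ff}{{\bf f}}
\newcommand{\bg}{{\bf g}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}

\begin{document}

\title{Hierarchical Computation of Wasserstein Distance\\
in Subquadratic Time in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
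The Wasserstein distance between two weighted sets of $n$ points in
$\R^d$ is the value of a linear program with $n^2$ unknowns. We show
that, in every fixed dimension, this program can be solved to any
inverse polynomial accuracy in time $n^{2-1/(2d)+o(1)}$. The points and
the masses are arbitrary, and no regularization is used. The result
covers the Euclidean and the $L^p$ costs of every rational order
$p\ge1$. For the quadratic cost and polynomially bounded integer data
it gives an exactly optimal plan. The method replaces the cost matrix
by a hierarchical matrix whose blocks have min-plus rank one, and
refines the blocks during an interior point iteration. The main step is
to prove that the total amount of refinement exceeds only by
logarithmic factors the amount that a single pair of dual potentials
can call for.
\end{abstract}

{\bf keywords}
optimal transport, Wasserstein metric, hierarchical matrices,
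minimum-cost flow, geometric matching

\section{Introduction}

A transport problem between two clouds of $n$ points in $\R^d$ is
described by $\OO(n)$ numbers, but its cost matrix has $n^2$ entries.
Methods that avoid forming this matrix usually pay for it in accuracy.
Motamed \cite{Motamed} starts from the entropic regularization of
\cite{Cuturi} and compresses the kernel of Sinkhorn's iteration with
Kronecker products and hierarchical matrices. For points on a product
grid and a tolerance $\varepsilon$, he arrives at the operation count
$\OO(n\log^3 n\,\varepsilon^{-2})$. A polynomial dependence on
$1/\varepsilon$ is common to the fast approximation schemes, and it
cancels their advantage once $\varepsilon$ is a small enough power of
$1/n$. For scattered points in a general fixed dimension, the best
published bound that we know at such accuracies is quadratic; see
Section \ref{sec:known}.

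Here we apply the hierarchical matrix idea to the unregularized problem
itself, and we obtain a subquadratic bound in every fixed dimension.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, a rational $p\ge1$, and $a>0$. Let the cost function be
$\|\bx-\by\|_2^p$ or $\|\bx-\by\|_p^p$. Given two probability vectors,
each supported on $n$ points of $[0,1]^d$, and a tolerance
$\varepsilon\ge n^{-a}$, a transport plan whose cost is within
$\varepsilon$ of the optimum can be computed in expected time
$$
n^{\,2-\frac{1}{2d}+o(1)}.
$$
\end{theorem}

The plan has exactly the prescribed marginals and is returned as a list
of its nonzero entries. Randomness is used only to order the points,
and it does not affect correctness. No assumption is made on the
spread, the density or the masses. When the costs and the scaled masses
are polynomially bounded integers, the plan can be rounded to an
optimal one; see Corollary \ref{cor:exact}.

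The method works as follows. On a block of the cost matrix we replace
$C_{ij}$ by an upper bound of the form $\alpha_i+\beta_j$. Such a block
is represented in a flow network by one node, with one arc for each of
its rows and columns. We run an interior point method on this network.
When an arc carries too much flow for the error of its block, we
connect its row or column to smaller blocks.

Two things have to be proved. The first is that refinement does not
accumulate. Which blocks must be refined depends on the dual
potentials, and these move during the computation, so they could sweep
through the whole matrix. We prevent this by placing a temporary
penalty on every refined arc. The penalty is removed when the flow has
left the arc, and by then it has grown large enough to pay for the
refinement. The second is that few blocks need refinement for any one
pair of potentials. We prove this by counting four-cycles among the
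nearly tight blocks.

Section \ref{sec:OT} fixes the notation, reviews earlier work, and
states the two main results that we use from the literature. Section
\ref{sec:ALG} develops and analyzes the algorithm. Section
\ref{sec:exact} treats exact solutions, and Section \ref{sec:CON}
discusses what remains open. Three auxiliary lemmas are given in the
appendix.

\section{Optimal transport and algorithmic background}
\label{sec:OT}

\subsection{Kantorovich's problem and its complexity}
\label{sec:known}

Let $\ff,\bg\in\R^n_+$ have equal sums, and let $U(\ff,\bg)$ be the set
of nonnegative $n\times n$ matrices with row sums $\ff$ and column sums
$\bg$. For a cost matrix $C$ we write
$$
T_C(\ff,\bg):=\min_{P\in U(\ff,\bg)}\langle P,C\rangle .
$$
If $\ff$ and $\bg$ are probability vectors and
$C_{ij}=\|\bx_i-\by_j\|^p$, then $T_C(\ff,\bg)^{1/p}$ is the
Wasserstein distance of order $p$.

We count arithmetic operations, comparisons and evaluations of the cost
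function at unit cost. The symbol $\Ot$ hides powers of $\log n$.
Constants, and the exponents of these powers, may depend on $d$, $p$
and $a$. We always assume that $n$ is large enough in terms of them.

\medskip\noindent
{\bf Known bounds.}
A general minimum-cost flow algorithm \cite{CKLPPS} solves the problem
for polynomially bounded data in time $n^{2+o(1)}$. In the plane,
geometric data structures lead to near-quadratic exact algorithms
\cite{Vaidya,AES,AFPVX}. For unit masses, the scaling method of
\cite{SA} needs about $n^{3/2}$ operations of a dynamic weighted nearest
neighbor structure. In the plane this is faster than Theorem
\ref{thm:main}. For the quadratic cost and $d=3,4$ it gives an exponent
arbitrarily close to $11/6$ with the structure of \cite{AM}. From $d=5$
on it is no longer subquadratic, and in all dimensions its running time
grows polynomially with the common denominator of the masses. For two
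random samples from the same distribution, \cite{GRS} uses
$\Ot(n^{2-1/(2d)})$ nearest neighbor operations in expectation. On a
full grid with a separable cost, the network of \cite{ABGV} gives the
time $n^{1+1/d+o(1)}$; see \cite{JP}. The near-linear schemes of
\cite{ABRN,FL} depend polynomially on $1/\varepsilon$.

We know of no earlier truly subquadratic worst-case bound at high
accuracy for general masses when $d\ge3$, or for unit masses when
$d\ge5$. The restriction to fixed dimension is natural. Under the
Orthogonal Vectors Conjecture, the exact Euclidean problem has no truly
subquadratic algorithm already in dimension $2^{\OO(\log^*n)}$
\cite{Rohatgi}.

\medskip\noindent
{\bf Related techniques.}
Coarse-to-fine refinement is an established practical approach to
optimal transport \cite{SS,Schmitzer,GM,MuMOT}. Our contribution is a
refinement rule with a worst-case bound on the total work. That an
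interior point method can absorb a new arc at a small increase of its
potential was observed in \cite{BLS}. Waiting until a slack has grown
by a large factor before acting on it is reminiscent of the cutting
plane method of \cite{AV}. Orderings with low crossing number go back
to \cite{CW}, and our counting argument follows the pattern of
\cite{KST}.

\subsection{Minimum-ratio cycles and partition trees}
\label{sec:tools}

The first tool is the dynamic minimum-ratio cycle solver of Chen, Kyng,
Liu, Meierhans and Probst Gutenberg. We state it with its quality, step
size and accuracy parameters set to $\kappa$, $\kappa^2/10$ and
$\kappa/10$. A circulation is a real vector $\Delta$ on the arcs, with
entries of either sign, that is conserved at every node. Given lengths
$\ell_e>0$, we write $\|\Delta\|_\ell:=\sum_e\ell_e|\Delta_e|$.

\begin{theorem}[{\cite[Section 3]{CKLMP}}]\label{thm:solver}
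There are $\kappa=M^{-o(1)}$, with $\kappa\le1/4$, and a deterministic
data structure with the following properties. It stores a directed
graph with at most $M$ nodes and arcs, a flow, lengths $\ell_e$ and
gradients $\gamma_e$, where $\ell_e$, $1/\ell_e$ and $|\gamma_e|$ are
at most $M^{\OO(1)}$. One may insert an arc, read its flow, update its
length and gradient, or call {\sc Step}. With $\zeta:=\kappa/10$, a
call to {\sc Step} has one of two outcomes.
\begin{itemize}
\item[(a)] It adds to the flow a circulation $\Delta$ with
$\gamma^\top\Delta=-\kappa^2/10$ and $\|\Delta\|_\ell\le\zeta$. It then
reports a set of arcs, which includes every arc $e$ whose flow has
changed by more than $\zeta/\ell_e$ since $e$ was last reported or
updated.
\item[(b)] It certifies that
$\gamma^\top\Delta\ge-\frac14\|\Delta\|_\ell$ for every circulation
$\Delta$.
\end{itemize}
Any $t$ operations, which may be chosen adaptively, take time
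$(M+t)M^{o(1)}$, reports included.
\end{theorem}

The second tool is the partition tree that underlies semialgebraic
range searching. It is due to Matou\v{s}ek \cite{Mat} for half-spaces.
For general ranges see \cite{AMS} and, in the form used here,
\cite{MP}.

\begin{theorem}[\cite{MP}]\label{thm:tree}
Fix $d\ge2$ and $s$. For any $n$ points in $\R^d$ one can build, in
expected time $\OO(n^{1.1})$, a rooted tree that has the points as its
leaves and the following property. The points lying in any Boolean
combination of at most $s$ polynomial inequalities of degree at most
$s$ are the leaves of $\Ot(n^{1-1/d})$ subtrees.
\end{theorem}

\section{A subquadratic algorithm for computing Wasserstein distance}
\label{sec:ALG}

In this section $\ff$ and $\bg$ are probability vectors, the costs are
scaled so that $C\in[0,1]^{n\times n}$, and
$n^{-a}\le\varepsilon\le1$. We abbreviate $T_C:=T_C(\ff,\bg)$ and set
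\begin{equation}\label{params}
\varepsilon_0:=\frac{\varepsilon}{8},\qquad
\eta:=\frac{\varepsilon_0}{n},\qquad
\sigma:=\frac{\varepsilon_0}{n^8},\qquad
L:=\Bigl\lceil\log_2\frac{2}{\sigma}\Bigr\rceil,\qquad
R:=128\,L .
\end{equation}
Thus $L$ and $R$ are $\OO(\log n)$.

\subsection{Main assumptions}
\label{sec:assumptions}

The algorithm uses two properties of the cost matrix.

\begin{itemize}
\item[A1.] We are given a partition of $\{1,\dots,n\}^2$ into
rectangles $I_0\times J_0$, called root blocks, such that every row and
every column meets $\Ot(1)$ of them. For each root block we are given
vectors $\ba_i,\bb_j\in\R^r$, with $r=\Ot(1)$, such that
$$
|C_{ij}-\ba_i^\top\bb_j|\le\eta,\qquad i\in I_0,\ j\in J_0 .
$$
\item[A2.] There is a number $\chi\ge1$ such that, for all columns
$j,j'$ and all $\tau\in\R$, the truth value of
$C_{ij}-C_{ij'}\le\tau$ changes at most $\chi$ times as $i$ runs
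through $1,\dots,n$. The same holds for $C^\top$.
\end{itemize}

Assumption A1 says that $C$ is approximated by a hierarchical matrix in
the usual sense \cite{Hackbusch}. The sets $I_0$ and $J_0$ need not
consist of consecutive indices. After appending the coordinates $(1,0)$
to every $\ba_i$ and $(0,1)$ to every $\bb_j$, we may assume that each
of the two families has a coordinate that is identically one.

\begin{theorem}\label{thm:general}
Under A1 and A2, a plan $P\in U(\ff,\bg)$ with
$\langle P,C\rangle\le T_C+\varepsilon$ can be computed
deterministically in time $n^{3/2+o(1)}\chi^{1/2}$.
\end{theorem}

\noindent
{\bf Euclidean and $L^p$ cost functions.}
Theorem \ref{thm:main} follows from Theorem \ref{thm:general} and the
next proposition, after the costs are divided by a constant.

\begin{proposition}\label{prop:costs}
For the costs of Theorem \ref{thm:main}, one can compute in expected
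time $\OO(n^{1.1})$ the data of A1, and a numbering of the points for
which A2 holds with $\chi=\Ot(n^{1-1/d})$.
\end{proposition}

\begin{proof}
Consider first $c(\bx,\by)=\|\bx-\by\|_2^p$. Subdivide $[0,1]^d$
dyadically until the cubes have diameter at most $\eta/2$. Assign a
pair $(\bx_i,\by_j)$ to the two cubes that contain its points at the
first level where these cubes do not touch. If there is no such level,
assign it to the two cubes at the last level. The pairs assigned to two
given cubes form a root block, and each point meets at most $6^d$ root
blocks per level.

For two touching cubes at the last level the cost is at most $\eta$,
and we approximate it by zero. Two cubes of side $h$ that do not touch
are at distance at least $h$. For $\by$ in the second cube, the
function $\bx\mapsto(\sum_k(x^{(k)}-y^{(k)})^2)^{p/2}$ is then
holomorphic and uniformly bounded in the complex $h/2$-neighborhood of
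the first, because the sum has positive real part there. Tensor
Chebyshev interpolation in $\bx$ with $\OO(\log(1/\eta))$ nodes per
axis therefore has error at most $\eta$; see \cite{Hackbusch}. This
gives A1 with $r=\OO(\log^dn)$.

The cost $\sum_k|x^{(k)}-y^{(k)}|^p$ is treated one coordinate at a
time, as in \cite{Motamed}. We apply the construction above, with
$d=1$ and accuracy $\eta/d$, to each term. We then take the common
refinement of the $d$ partitions and add the approximations. Each point
meets $\OO(\log^dn)$ root blocks, and $r=\OO(\log n)$. In both cases
the construction takes time $\Ot(n)$.

Since $p$ is rational, the Tarski--Seidenberg theorem shows that the
sets $\{\bx:c(\bx,\by)-c(\bx,\by')\le\tau\}$ are semialgebraic, with a
complexity that depends only on $d$ and $p$. Number the points $\bx_i$
in the left-to-right order of the leaves in Theorem \ref{thm:tree}.
Each of these sets then consists of $\Ot(n^{1-1/d})$ runs of
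consecutive indices. Numbering the points $\by_j$ in the same way gives
A2.
\end{proof}

\subsection{Adaptive hierarchical approximation of the transport problem}

\subsubsection{Step 1: blocks of min-plus rank one}

For a matrix $A$ and index sets $I,J$, define the oscillation
$$
\osc(A;I\times J):=\max_{i,i'\in I,\ j,j'\in J}
|A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}| .
$$
It vanishes exactly when $A_{ij}$ has the form $\alpha_i+\beta_j$ on
$I\times J$.

\medskip\noindent
{\bf Block structure.}
Let $I_0\times J_0$ be a root block, and let $2^q$ be the least power
of two that is at least $\max(|I_0|,|J_0|)$. For each
$w=2^q,2^{q-1},\dots,1$, cut $I_0$ and $J_0$ into groups of $w$
consecutive elements, the last group being possibly shorter. We call
these groups intervals. The blocks of level $w$ are the products
$B=I\times J$ of such intervals. The children of $B$ are the blocks of
level $w/2$ contained in it. A row or a column of $B$ meets at most two
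children.

\medskip\noindent
{\bf Error bounds.}
By Lemma \ref{lem:skeleton} in the appendix, every row interval $I$ has
a subset $I^\circ$ of at most $r$ elements such that, for each
$i\in I$,
\begin{equation}\label{skeleton}
\ba_i=\sum_{k\in I^\circ}\lambda_k\ba_k,\qquad
|\lambda_k|\le2,\qquad \sum_k\lambda_k=1 .
\end{equation}
The last identity comes from the constant coordinate. Column intervals
have subsets $J^\circ$ with the same property. All these subsets are
computed in advance, in time $\Ot(n)$. With
$\widetilde C_{ij}:=\ba_i^\top\bb_j$, we define the error bound of
$B=I\times J$ as
\begin{equation}\label{deltaB}
\delta_B:=\min\bigl\{2,\ 16r^2\osc(\widetilde C;I^\circ\times J^\circ)
+4\eta\bigr\}.
\end{equation}
It can be evaluated in time $\Ot(1)$ when $B$ is first needed. Blocks
of level $1$ have $\delta_B=4\eta\le\varepsilon_0$.

\medskip\noindent
{\bf The network.}
There is a node for every row, every column and every block. For each
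block $B=I\times J$ we fix an entry $(i_B,j_B)\in B$. The arcs of $B$
are the row arcs $(i,B)$, $i\in I$, and the column arcs $(B,j)$,
$j\in J$, with costs
$$
c_{(i,B)}:=C_{ij_B}+\delta_B,\qquad
c_{(B,j)}:=C_{i_Bj}-C_{i_Bj_B}.
$$
All arc costs satisfy $|c_e|\le3$. The full network has $\Ot(n^2)$
arcs, of which $m_0=\Ot(n)$ belong to root blocks. The algorithm builds
only a small part of it.

\begin{proposition}\label{prop:rankone}
For every block $B$ and every $(i,j)\in B$,
\begin{equation}\label{sandwich}
C_{ij}\le c_{(i,B)}+c_{(B,j)}\le C_{ij}+2\delta_B .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{skeleton}, a difference $\ba_i-\ba_{i'}$ with $i,i'\in I$ is
a combination of differences of vectors indexed by $I^\circ$, with
coefficients of total absolute value at most $4r$. The same holds for
columns. Hence
$\osc(\widetilde C;B)\le16r^2\osc(\widetilde C;I^\circ\times J^\circ)$.
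Since $\osc(C;B)$ is at most $\osc(\widetilde C;B)+4\eta$ and at most
$2$, we get $\osc(C;B)\le\delta_B$. Thus
$C_{ij_B}+C_{i_Bj}-C_{i_Bj_B}$ is within $\delta_B$ of $C_{ij}$.
\end{proof}

A flow is a nonnegative vector $z$ on the arcs built so far. Its cost
is $\cost(z):=\sum_ec_ez_e$, and its imbalance is
$$
\rho:=\sum_i|\ff_i-\mathrm{out}(i)|+\sum_j|\bg_j-\mathrm{in}(j)|
+\sum_B|\mathrm{in}(B)-\mathrm{out}(B)| .
$$
Lemma \ref{lem:round} converts $z$ into a plan of cost at most
$\cost(z)+4\rho$. In particular,
\begin{equation}\label{lower}
\cost(z)\ge T_C-4\rho .
\end{equation}

\subsubsection{Step 2: refinement driven by the flow}
\label{sec:step2}

The algorithm keeps a barrier parameter $\mu>0$ and a positive flow
$z$. For every arc it stores the last recorded value $\bar z_e$ of the
flow. Some arcs are marked. A marked arc has a weight $\theta_e>0$, and
we put $\theta_e=0$ for all other arcs. Progress is measured by
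\begin{equation}\label{Phi}
\Phi:=\frac{\cost(z)-T_C}{\mu}
+\sum_e\Bigl(\log\frac{2}{z_e}+\frac{\theta_e}{z_e}\Bigr).
\end{equation}
The term $\theta_e/z_e$ is the temporary penalty mentioned in the
introduction. The function $\Phi$ is used only in the analysis. The
data structure of Theorem \ref{thm:solver} is given the lengths and
gradients
\begin{equation}\label{lg}
\ell_e:=\frac1{\bar z_e}+\frac{\theta_e}{\bar z_e^{\,2}},\qquad
\gamma_e:=\frac{c_e}{\mu}-\ell_e .
\end{equation}
We also set $W:=\sum_e\bar z_e\ell_e$.

\medskip\noindent
{\bf Recording an arc.}
We read $z_e$, raise it to $\sigma$ if it is smaller than $\sigma$, and
set $\bar z_e:=z_e$. If $e$ is marked and $\bar z_e\le\theta_e/R$, we
remove the mark. Then we update $\ell_e$ and $\gamma_e$. The amounts
added by raising are stored separately from the flow in the data
structure. They are the only source of imbalance.

\medskip\noindent
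{\bf Refining an arc.}
An arc $e$ of a block $B$ is called inadmissible if it has not been
refined before and
\begin{equation}\label{inadmissible}
\delta_B>\varepsilon_0,\qquad \bar z_e\ge\frac{\mu}{4\delta_B}.
\end{equation}
To refine $e$, we mark it with the weight $\theta_e:=\mu/(4\delta_B)$
and record it. This weight is not changed when $\mu$ changes later. We
then join the row or column of $e$ to the children of $B$ that meet it.
The new arcs, of which there are at most two, start with zero flow and
are recorded at once. No arc is ever deleted.

\medskip\noindent
{\bf The loop.}
We start with $\mu=1$ and the arcs of the root blocks. We compute a
plan with at most $2n$ nonzero entries by the northwest corner rule,
send each entry through its root block, and record all arcs. Each pass
of the loop calls {\sc Step} once. In outcome (a), we record the
reported arcs. In outcome (b), we say that the flow is centered, and we
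apply the first of the following rules that is applicable.
\begin{itemize}
\item[I.] If there is an inadmissible arc, refine one whose block has
the largest $\delta_B$.
\item[II.] If $\mu W>\varepsilon_0$, halve $\mu$ and record all arcs.
\item[III.] Stop, and convert $z$ into a plan by Lemma \ref{lem:round}.
\end{itemize}

\medskip\noindent
{\bf Invariants.}
We analyze the first $n^3$ passes. Proposition \ref{prop:work} will
show that the loop stops before this number is reached.

A marked arc satisfies $\bar z_e>\theta_e/R$. So if there are $m$ arcs
and $N$ of them are marked, then
\begin{equation}\label{Wbound}
W\le m+RN .
\end{equation}
In particular $W\le n^3$. By rule II, this gives
$\mu\ge\varepsilon_0/(2n^3)$, and $\mu$ is halved at most $L$ times.
There are at most $n^4$ recordings, and each adds at most $2\sigma$ to
the imbalance. Hence
\begin{equation}\label{rho}
\rho\le\frac{2\varepsilon_0}{n^4}\le\frac{4\mu}{n}.
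\end{equation}
Since $\ell_e\ge1/\bar z_e$, the reports of the data structure ensure
that
\begin{equation}\label{close}
|z_e-\bar z_e|\le\zeta\bar z_e
\end{equation}
at the start of every pass, and one call to {\sc Step} changes $z_e$ by
at most $\zeta\bar z_e$. As $\zeta\le1/40$, the flow stays positive,
and so $z_e\le1+\rho\le2$. The lengths and gradients are therefore
polynomially bounded, as Theorem \ref{thm:solver} requires. Finally,
\eqref{lower} and \eqref{rho} give $\Phi\ge-1$.

\subsubsection{Accuracy}

For $u,v\in\R^n$, the slack of the entry $(i,j)$ is
$s_{ij}:=C_{ij}-u_i-v_j$. A centered flow comes with potentials $u,v$
that are almost feasible for the whole cost matrix. The algorithm never
computes them.

\begin{proposition}\label{prop:dual}
Suppose that the flow is centered. There are $u,v\in\R^n$ and numbers
$s_e$ with
\begin{equation}\label{se}
\tfrac34\mu\ell_e\le s_e\le\tfrac54\mu\ell_e
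\end{equation}
such that the following statements hold.
\begin{itemize}
\item[(i)] If the arcs $e=(i,B)$ and $e'=(B,j)$ are present, then
$s_e+s_{e'}-2\delta_B\le s_{ij}\le s_e+s_{e'}$.
\item[(ii)] Let $\delta^*$ be the largest $\delta_B$ of a block with an
inadmissible arc, or $\varepsilon_0$ if there is no such block. Then
$s_{ij}\ge-2\delta^*$ for all $i,j$.
\item[(iii)] If no arc is inadmissible, then
$\cost(z)\le T_C+\frac32\mu W+5\varepsilon_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Give each arc the weight $\gamma_e+\ell_e/4$ in its own direction and
$-\gamma_e+\ell_e/4$ in the opposite direction. By outcome (b), no
cycle has negative weight. Hence there are node potentials $\pi$ with
$$
|\gamma_e-(\pi_{\mathrm{head}(e)}-\pi_{\mathrm{tail}(e)})|\le\ell_e/4 .
$$
Put $s_e:=c_e-\mu(\pi_{\mathrm{head}(e)}-\pi_{\mathrm{tail}(e)})$. Then
\eqref{se} follows from \eqref{lg}. Put $u_i:=-\mu\pi_i$ for rows and
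$v_j:=\mu\pi_j$ for columns. For the arcs in (i) we have
$s_e+s_{e'}=c_e+c_{e'}-u_i-v_j$, so (i) follows from \eqref{sandwich}.

For (ii), fix $(i,j)$ and start at its root block. As long as both arcs
$(i,B)$ and $(B,j)$ have been refined, move to the child of $B$ that
contains $(i,j)$. We end at a block $B$ where both arcs are present and
one of them, say $e$, has not been refined. If
$\delta_B\le\varepsilon_0$ or $e$ is inadmissible, then
$\delta_B\le\delta^*$, and (i) gives $s_{ij}\ge-2\delta^*$. Otherwise
$\bar z_e<\mu/(4\delta_B)$. Then $s_e\ge3\delta_B$ by \eqref{se}, and
(i) gives $s_{ij}\ge0$.

For (iii), let $z'\le z$ be the flow of Lemma \ref{lem:round}, which is
conserved at the block nodes, and let $\ff',\bg'$ be its marginals.
Their total mass is at most $2$, so (ii) and weak duality give
$$
u^\top\ff'+v^\top\bg'\le T_C(\ff',\bg')+4\varepsilon_0
\le T_C+\rho+4\varepsilon_0 .
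$$
By \eqref{close} and \eqref{se}, $\sum_es_ez'_e\le\frac32\mu W$.
Therefore
$$
\cost(z)\le\cost(z')+3\rho
=\sum_es_ez'_e+u^\top\ff'+v^\top\bg'+3\rho
\le T_C+\tfrac32\mu W+4\varepsilon_0+4\rho,
$$
and $4\rho\le\varepsilon_0$ by \eqref{rho}.
\end{proof}

When rule III is applied we have $\mu W\le\varepsilon_0$. The returned
plan then satisfies
\begin{equation}\label{accuracy}
\langle P,C\rangle\le\cost(z)+4\rho\le T_C+8\varepsilon_0
=T_C+\varepsilon .
\end{equation}

\subsubsection{Computational cost}

We first bound the work in terms of a quantity $H$ that refers to one
pair of potentials at a time, and not to the run of the algorithm. We
then estimate $H$.

\begin{definition}\label{def:H}
Let $\delta$ be a power of two with $\varepsilon_0<\delta\le2$. A block
$B$ has class $\delta$ if
$\max(\varepsilon_0,\delta/2)<\delta_B\le\delta$. Potentials $(u,v)$
are $\delta$-feasible if $s_{ij}\ge-2\delta$ for all $i,j$. A block of
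class $\delta$ is active for $(u,v)$ if it contains an entry with
$s_{ij}\le20R^2\delta$. We define
$$
H_\delta:=\max_{(u,v)\ \delta\text{-feasible}}\
\sum_{I\times J\text{ active, of class }\delta}(|I|+|J|),
\qquad H:=\sum_\delta(1+H_\delta).
$$
\end{definition}

In the next two propositions we consider an initial part of the run,
consisting of at most $n^3$ passes. We denote by $m$ the number of arcs
at its end.

\begin{proposition}\label{prop:marked}
At no time are more than $H+2m/R$ arcs marked.
\end{proposition}

\begin{proof}
Fix a class $\delta$, and let $m_\delta$ be the final number of arcs in
blocks of this class. The number of marked arcs in the class grows only
when one of its arcs is refined, and then it grows by one. So it is
enough to show that at most $H_\delta+2m_\delta/R$ of them are marked
just before such a refinement.

At that moment the flow is centered, and $\delta^*\le\delta$ by rule I.
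The potentials of Proposition \ref{prop:dual} are therefore
$\delta$-feasible. Let $B$ be a block of class $\delta$, and put
$\xi:=\mu/(4R\delta_B)$. Since $\mu$ never increases, every marked arc
of $B$ satisfies $\bar z_e>\theta_e/R\ge\xi$. There are two cases.

Suppose that $B$ has a row arc and a column arc that both satisfy
$\bar z_e\ge\xi/R$. Such an arc has $\ell_e\le R/\xi$ if it is
unmarked, and $\ell_e\le(1+R)/\xi$ if it is marked. In either case
\eqref{se} gives $s_e\le10R^2\delta_B$. By Proposition
\ref{prop:dual}(i), the block $B$ is active. All blocks of this kind
together have at most $H_\delta$ arcs.

Suppose instead that $B$ is not of this kind, and that $k\ge1$ of its
$m_B$ present arcs are marked. Then the marked arcs are all on one side
of the node $B$, and every arc on the other side has $\bar z_e<\xi/R$.
Comparing the inflow and the outflow of $B$ with the help of
\eqref{close}, we obtain
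$$
(1-\zeta)\,k\,\xi\le(1+\zeta)\,m_B\,\xi/R+\rho .
$$
We have $\rho\le\xi/4$ by \eqref{rho}, since $\xi\ge\mu/(8R)$. Hence
$k\le2m_B/R$. Summing over these blocks completes the proof.
\end{proof}

\begin{proposition}\label{prop:work}
We have $m\le2m_0+32LH$, and the loop stops after $(n+H)\,n^{o(1)}$
passes.
\end{proposition}

\begin{proof}
Two kinds of events decrease $\Phi$ by a definite amount.

The first is outcome (a). Along the segment from $z$ to $z+\Delta$,
each flow is within a factor $1\pm2\zeta$ of $\bar z_e$. The derivative
$\partial\Phi/\partial z_e=c_e/\mu-1/z_e-\theta_e/z_e^2$ therefore
differs from $\gamma_e$ by at most $5\zeta\ell_e$. So $\Phi$ changes by
at most
$$
\gamma^\top\Delta+5\zeta\|\Delta\|_\ell
\le-\frac{\kappa^2}{10}+5\zeta^2=-\frac{\kappa^2}{20}.
$$
The second is the removal of a mark. It deletes a term
$\theta_e/z_e\ge R$ from $\Phi$.

We now list everything that can contribute positively to $\Phi$.
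\begin{itemize}
\item The initial flow has cost at most $5$, by \eqref{sandwich}.
\item Raising a flow does not increase its barrier term. All raisings
together, including those of new arcs, add at most
$3\sigma n^4\cdot2n^3/\varepsilon_0\le1$ to the first term of
\eqref{Phi}.
\item Each arc enters with a barrier term of at most
$\log(2/\sigma)\le L$.
\item Each arc is marked at most once. By \eqref{inadmissible} and
\eqref{close}, this adds $\theta_e/z_e\le2$.
\item Halving $\mu$ adds $(\cost(z)-T_C)/\mu$. At that moment no arc is
inadmissible and $\varepsilon_0<\mu W$, so this amount is at most $7W$
by Proposition \ref{prop:dual}(iii). By \eqref{Wbound} and Proposition
\ref{prop:marked}, $W\le3m+RH$. There are at most $L$ halvings.
\end{itemize}
Since $\Phi\ge-1$, the total of all decreases is at most
$$
7+(L+2)\,m+7L\,(3m+RH)\le\Psi:=30Lm+7LRH .
$$

In particular, at most $\Psi/R$ marks are removed. Every refined arc is
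either still marked or has lost its mark. As $R=128L$, the number of
refinements is at most
$$
H+\frac{2m}{R}+\frac{\Psi}{R}\le8LH+\frac{32L}{R}\,m=8LH+\frac m4 .
$$
Each refinement creates at most two arcs. Hence $m\le m_0+16LH+m/2$,
which is the first claim.

It follows that $\Psi=\Ot(n+H)$. There are at most $20\Psi/\kappa^2$
passes with outcome (a), and at most $m+L+1$ with outcome (b). This is
$(n+H)\,n^{o(1)}$ in total. Trivially $H=\Ot(n^2)$, so the total is
less than $n^3$, and the loop must stop within this number of passes.
\end{proof}

It remains to estimate $H$. This is the only place where A2 is used.

\begin{proposition}\label{prop:H}
$H=\Ot(n^{3/2}\chi^{1/2})$.
\end{proposition}

\begin{proof}
Fix a class $\delta$, $\delta$-feasible potentials, a root block
$I_0\times J_0$, and a level $w$. At this level there are at most
$K:=2^q/w$ row intervals and at most $K$ column intervals. Let $G$ be
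the bipartite graph on these intervals whose edges are the active
blocks of class $\delta$. We claim that
\begin{equation}\label{edges}
|G|=\Ot(K^{3/2}\chi^{1/2}),
\end{equation}
where $|G|$ is the number of edges. Put $S:=20R^2$ and
$$
D(i,i';j,j'):=(\ba_i-\ba_{i'})^\top(\bb_j-\bb_{j'}).
$$
By A1, this number is within $4\eta$ of
\begin{equation}\label{cross}
C_{ij}-C_{ij'}-C_{i'j}+C_{i'j'}=s_{ij}-s_{ij'}-s_{i'j}+s_{i'j'} .
\end{equation}

A four-cycle is an ordered quadruple $(I,I',J,J')$ such that the blocks
$I\times J$, $I\times J'$, $I'\times J$ and $I'\times J'$ are all in
$G$. We allow $I=I'$ and $J=J'$. Given a four-cycle, regard $D$ as a
function on $I\times I'\times J\times J'$. Let $\omega$ be the largest
change of $D$ that can be caused by changing a single argument. We
charge the four-cycle to one of the four positions at which this
largest change occurs.

\medskip\noindent
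{\it The change $\omega$ is not small.}
For $i_1,i_2\in I$ and $j_1,j_2\in J$, and any $i'\in I'$ and
$j'\in J'$, the number $D(i_1,i_2;j_1,j_2)$ equals
$$
\bigl[D(i_1,i';j_1,j')-D(i_2,i';j_1,j')\bigr]
-\bigl[D(i_1,i';j_2,j')-D(i_2,i';j_2,j')\bigr].
$$
Thus $\osc(\widetilde C;I\times J)\le2\omega$, and \eqref{deltaB} gives
$\delta/2<32r^2\omega+4\eta$. Since $\delta>\varepsilon_0=n\eta$ and
$r=\Ot(1)$, we conclude that
\begin{equation}\label{omega}
\delta\le128r^2\omega,\qquad \omega\ge32r^2\eta .
\end{equation}

\medskip\noindent
{\it The function $D$ is not much larger than $\omega$.}
Choose entries $(i,j)\in I\times J$ and $(i',j')\in I'\times J'$ with
slack at most $S\delta$. All slacks are at least $-2\delta$, so
\eqref{cross} gives
$$
D(i,i';j,j')\le2S\delta+4\delta+4\eta\le3S\delta .
$$
Choosing such entries in $I\times J'$ and $I'\times J$ instead, we find
a point where $D\ge-3S\delta$. Any two values of $D$ differ by at most
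$4\omega$. Hence, on all of $I\times I'\times J\times J'$,
\begin{equation}\label{Dbound}
|D|\le3S\delta+4\omega\le388\,Sr^2\omega .
\end{equation}

\medskip\noindent
{\it Few intervals can be charged.}
Suppose that the four-cycle is charged to its first position. Then
$|(\ba_{i_1}-\ba_{i_2})^\top(\bb_j-\bb_{j'})|=\omega$ for some
$i_1,i_2\in I$, $j\in J$ and $j'\in J'$. By the column version of
\eqref{skeleton},
$$
\bb_j-\bb_{j'}=\sum_{k\in J^\circ}\ \sum_{l\in (J')^\circ}
\lambda_k\lambda'_l\,(\bb_k-\bb_l),\qquad
\sum_{k,l}|\lambda_k\lambda'_l|\le4r^2 .
$$
So there are $k\in J^\circ$ and $l\in(J')^\circ$ with
$|(\ba_{i_1}-\ba_{i_2})^\top(\bb_k-\bb_l)|\ge\omega/(4r^2)$. Let $i^*$
be the first element of $I'$, and define
$$
h(i):=C_{ik}-C_{il}-C_{i^*k}+C_{i^*l},\qquad i\in I_0 .
$$
By A1, \eqref{omega} and \eqref{Dbound},
$$
\max_Ih-\min_Ih\ge\frac{\omega}{4r^2}-4\eta\ge\frac{\omega}{8r^2}\ge\eta,
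\qquad
\max_I|h|\le400\,Sr^2\omega .
$$
The function $h$ is a difference of two columns of $C$ plus a constant,
and A2 remains true on the subsequence $I_0$. We may therefore apply
Lemma \ref{lem:steep} with $\Lambda=3200\,Sr^4=\Ot(1)$. It shows that,
for a given $h$, only $\Ot(\chi)$ intervals $I$ are possible. Once
$I',J,J'$ are fixed, there are at most $r^2$ choices of $h$. Hence a
triple $(I',J,J')$ extends to at most $\chi'=\Ot(\chi)$ four-cycles
that are charged to the first position. By symmetry, the same holds for
the other three positions.

\medskip\noindent
{\it Counting.}
Let $Q$ be the number of four-cycles. Put $V_1:=\sum_I\deg(I)^2$,
$V_2:=\sum_J\deg(J)^2$ and $V:=\max(V_1,V_2)$. There are $V_1$ triples
$(I',J,J')$ with $I'\times J$ and $I'\times J'$ in $G$, and $V_2$
triples of the transposed kind. Thus
$$
Q\le2\chi'(V_1+V_2)\le4\chi'V .
$$
Let $t(J,J')$ be the number of common neighbors of $J$ and $J'$. Then
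$Q=\sum t(J,J')^2$ and $V_1=\sum t(J,J')$, so the Cauchy--Schwarz
inequality gives $Q\ge V_1^2/K^2$. Likewise $Q\ge V_2^2/K^2$. Hence
$V\le4\chi'K^2$. Since $|G|^2\le KV$, this proves \eqref{edges}.

\medskip
A block of level $w$ has $|I|+|J|\le2w$. The active blocks of our root
block and level therefore contribute at most
$$
2w\,|G|=\Ot\bigl((2^q)^{3/2}\chi^{1/2}\bigr)
=\Ot\bigl((|I_0|+|J_0|)\,n^{1/2}\chi^{1/2}\bigr)
$$
to $H_\delta$. By A1, the numbers $|I_0|+|J_0|$ add up to $\Ot(n)$.
There are $\OO(\log n)$ levels and $\OO(\log n)$ classes, and the
proposition follows.
\end{proof}

\subsection{Algorithm}

The procedure is summarized in Algorithm \ref{ALG}.

\begin{algorithm}[!ht]
\caption{Hierarchical computation of a near-optimal transport plan}
\label{ALG}
\medskip
{\bf Input:} an implicit cost matrix $C$ satisfying A1 and A2,
probability vectors $\ff,\bg$, and a tolerance $\varepsilon$.

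{\bf Output:} a sparse $P\in U(\ff,\bg)$ with
$\langle P,C\rangle\le T_C+\varepsilon$.
\begin{enumerate}
\item Set the parameters \eqref{params}. Compute the intervals and
their subsets $I^\circ$, $J^\circ$.
\item Set $\mu=1$. Build the arcs of the root blocks, route a northwest
corner plan through them, and record all arcs.
\item Call {\sc Step} and record the reported arcs, until the flow is
centered.
\item If some arc is inadmissible, refine one with the largest
$\delta_B$ and go to 3.
\item If $\mu W>\varepsilon_0$, halve $\mu$, record all arcs, and go to
3.
\item Convert the flow into $P$ by Lemma \ref{lem:round}.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The accuracy was shown in \eqref{accuracy}. By Propositions
\ref{prop:work} and \ref{prop:H}, the network has
$\Ot(n^{3/2}\chi^{1/2})$ nodes and arcs at all times. This bound does
not involve $\kappa$, so it can be used to fix the size $M$ in Theorem
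\ref{thm:solver} in advance. There are $n^{3/2+o(1)}\chi^{1/2}$ passes.
By Theorem \ref{thm:solver}, the number of reports and the time spent
in the data structure obey a bound of the same form.

We keep the blocks built so far in a search tree and the inadmissible
arcs in a priority queue. A recording or a refinement then takes
$\Ot(1)$ additional time. The number $W$ is computed at most $L+1$
times, and all arcs are recorded at most $L+1$ times. The preprocessing
takes time $\Ot(n)$, and the final conversion takes time $\OO(M)$.
\end{proof}

\section{Exact solutions}
\label{sec:exact}

\begin{corollary}\label{cor:exact}
Fix $d\ge2$ and $a>0$. Let the points have integer coordinates in
$[0,n^a]$, and let the masses be multiples of $1/N$, where $N\le n^a$
is an integer. For the quadratic cost, an optimal plan and the exact
squared Wasserstein distance can be computed in expected time
$n^{2-1/(2d)+o(1)}$. The same holds for the cost $\|\bx-\by\|_p^p$ with
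any fixed integer $p\ge1$.
\end{corollary}

\begin{proof}
Rescale the points to the unit cube and apply Theorem \ref{thm:main}.
An inverse polynomial tolerance suffices to obtain a plan $P$ with
$\langle P,C\rangle<T_C+1/N$ in the original units. The matrix $NP$ has
integer marginals. A fractional flow with $m$ arcs and integer demands
can be rounded, in time $\OO(m\log n)$, to an integer flow whose cost
is no larger \cite{KP}. The rounded flow has an integer cost that is
less than $NT_C+1$. The number $NT_C$ is an integer too, because a
transport polytope with integer marginals has integer vertices. So the
rounded flow, divided by $N$, is optimal.
\end{proof}

With unit masses, the same rounding applies to every cost in Theorem
\ref{thm:main}. In particular, a Euclidean bipartite perfect matching
in $[0,1]^d$ whose length is within $n^{-a}$ of the minimum can be
found in expected time $n^{2-1/(2d)+o(1)}$.

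\section{Conclusion}
\label{sec:CON}

Hierarchical approximation can be applied to the transport problem
without an entropic penalty and without a grid, if the blocks are
chosen according to the flow. The resulting algorithm computes the
Wasserstein distance between arbitrary weighted point sets, to inverse
polynomial accuracy, in truly subquadratic time in every fixed
dimension.

The result has several limits. The running time is far from linear, and
we do not claim that the exponent is optimal. Proposition
\ref{prop:work} reduces any improvement to the static problem of
bounding $H$. For irrational costs we obtain high accuracy and not
exactness. We do not compute the Sinkhorn divergence at a prescribed
regularization. Finally, the factor $n^{o(1)}$ comes from a data
structure that is not practical, and we report no experiments. The
bound on the number of arcs does not depend on the quality of that data
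structure, so the refinement rule may also be useful with simpler flow
solvers.

\section*{Appendix}

The first lemma is the construction of approximate barycentric spanners
by Awerbuch and Kleinberg, applied in the span of the given vectors.

\begin{lemma}[\cite{AK}]\label{lem:skeleton}
Given $k$ vectors in $\R^r$, one can select at most $r$ of them, in
$k\,r^{\OO(1)}$ operations, so that each of the $k$ vectors is a linear
combination of the selected ones with coefficients in $[-2,2]$.
\end{lemma}

The correction of the marginals in the next lemma is a sparse version
of the rounding step of \cite{AWR}.

\begin{lemma}\label{lem:round}
Let $z$ be a flow on $m$ arcs with imbalance $\rho$.
\begin{itemize}
\item[(i)] There is a flow $z'\le z$, conserved at every block node,
with $\|z-z'\|_1\le\rho$. Its marginals satisfy
$T_C(\ff',\bg')\le T_C(\ff,\bg)+\rho$.
\item[(ii)] In time $\OO(m+n)$ one can compute $P\in U(\ff,\bg)$ with
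$\langle P,C\rangle\le\cost(z)+4\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
At each block node, scale down the side that carries more flow until
the two sides agree. This defines $z'$. The amount removed is the part
of $\rho$ that comes from block nodes. Hence $\|z-z'\|_1\le\rho$ and
$\|\ff-\ff'\|_1+\|\bg-\bg'\|_1\le\rho$.

Any $P'\in U(\ff',\bg')$ can be corrected as follows. Scale down the
rows whose sums exceed $\ff$, and then the columns whose sums exceed
$\bg$. After the first operation the missing mass is at most
$\|\ff-\ff'\|_1$, and the second removes at most $\|\bg-\bg'\|_1$ more.
Add the missing mass by the northwest corner rule. Since
$0\le C_{ij}\le1$, the result $P\in U(\ff,\bg)$ satisfies
$\langle P,C\rangle\le\langle P',C\rangle+\rho$. The same argument with
the two pairs of marginals exchanged completes the proof of (i).

For (ii), pair the inflow and the outflow of $z'$ at each block node by
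the northwest corner rule. This gives $P'\in U(\ff',\bg')$ with at most
$m$ nonzero entries. By \eqref{sandwich},
$\langle P',C\rangle\le\cost(z')\le\cost(z)+3\rho$. Now correct $P'$ as
above.
\end{proof}

\begin{lemma}\label{lem:steep}
Let $h$ be a finite sequence with values in $[-2,2]$. Suppose that, for
every $\tau$, the truth value of $h(i)\le\tau$ changes at most $\chi$
times. Let $\Lambda\ge1$ and $0<\eta\le1$. In any family of disjoint
intervals, at most $(4\Lambda+1)(3+\log_2(1/\eta))\,\chi$ intervals $I$
satisfy
$$
\max_Ih-\min_Ih\ \ge\ \max\Bigl\{\eta,\ \frac1\Lambda\max_I|h|\Bigr\}.
$$
\end{lemma}

\begin{proof}
For such an interval, choose the integer $k\ge0$ with
$2^k\eta\le\max_Ih-\min_Ih<2^{k+1}\eta$. Then $k\le\log_2(4/\eta)$. The
half-open interval $[\min_Ih,\max_Ih)$ contains an integer multiple
$\tau$ of $2^k\eta$, and $|\tau|\le\max_I|h|\le2\Lambda\,2^k\eta$.
There are at most $(4\Lambda+1)(3+\log_2(1/\eta))$ numbers $\tau$ of
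this form. The truth value of $h(i)\le\tau$ changes inside $I$, so each
$\tau$ arises from at most $\chi$ of the intervals.
\end{proof}

\end{document}
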